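# Modified Newton-Taylor method for solving holomorphic nonlinear systems under the Brouwer boundary condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb C^n$ be a convex domain lying between two concentric balls, in any norm, whose radii have ratio $\Gamma$. Let $F$ be holomorphic in $\Omega$ and continuous on its closure, with $\|F\|\le B$, and suppose that $-F$ never points out of $\Omega$ on the boundary. This covers the fixed-point problem for holomorphic self-maps that are continuous up to the boundary. We construct a modified Newton method which starts at the centre and reaches $\|F(v)\|\le\varepsilon B$ with $O(\Gamma\ln(\Gamma/\varepsilon))$ Jacobian matrices and $O(\Gamma\ln^3(\Gamma/\varepsilon))$ function values. No dimension, condition number or Hölder constant enters these counts.

We also determine how Jacobian matrices can be traded for function values in the fixed-point problem, for deterministic algorithms in exact arithmetic and in the worst case over dimensions, norms and domains. If $m$ function values are allowed and $(C\Gamma\ln(1/\varepsilon))^6\le m\le\varepsilon^{-1/2}$, the least number $J$ of Jacobian matrices satisfies $J+1\asymp\Gamma\ln(1/\varepsilon)/\ln m$. For balls and fixed $J$, the optimal residual is $m^{-(J+1)}$ up to logarithmic factors.

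**Keywords** Modified Newton method · Complex nonlinear systems · Holomorphic fixed points · Global convergence · Optimal complexity

**Mathematics Subject Classification** 65H10 · 65H20 · 65Y20 · 32H50

## 1 Introduction

Let $\Omega$ be a domain in $\mathbb C^n$, and let $F:\Omega\to\mathbb C^n$ have a complex Jacobian matrix $F'(v)$ at every point. We are concerned with the system

$$F(v)=0. \tag{1.1}$$

The Newton method spends one Jacobian matrix and one factorization on each correction. The modified Newton method [1, 2],

$$u_k=v_k-F'(v_k)^{-1}F(v_k),\qquad v_{k+1}=u_k-F'(v_k)^{-1}F(u_k), \tag{1.2}$$

shares them between two corrections. For large systems the linear equations are solved inexactly [3], often by a splitting iteration [4–6].

For $F'(v)=W(v)+iT(v)$ with real symmetric semi-definite parts, Zhang, Wu, Xiao and Xie [7] combined (1.2) with the parameterized block splitting (PBS) of Huang [8]. Their convergence theorem is local, and its radius shrinks as $\|F'(v_*)^{-1}\|$ or the Hölder constants of $F'$ grow. They leave open the choice of the starting point and of the inner tolerance. Behind these problems lie two general questions. What does it cost to solve (1.1) from a distant starting point? How many of the Jacobian matrices can be replaced by function values?

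Our starting point is that a function with a complex Jacobian matrix is holomorphic. We answer both questions under the boundary condition that is normally used, through Brouwer's theorem, only to show that a solution exists: $\Omega$ is bounded and convex, and $-F$ does not point out of it. Neither symmetry nor definiteness of $F'$ is assumed.

For real Lipschitz maps this condition gives no efficient algorithm, since exponentially many function values may be needed [9]. For a holomorphic map that sends a bounded domain a distance $\gamma$ inside itself, Earle and Hamilton [10] proved that simple iteration converges; see [11] for the subsequent theory. The number of iterations can be of order $1/\gamma$.

Global logarithmic bounds for Newton-type methods are known under additional structure. Examples are gradients of generalized self-concordant convex functions [12, 13] and probabilistic polynomial systems [14]. For monotone operators of finite smoothness in Euclidean space, the recent optimal high-order methods converge at algebraic rates [15, 16].

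Let $\Omega$ lie between two balls centred at the starting point, with radii in the ratio $\Gamma$. Let $F$ be continuous up to the boundary and satisfy the boundary condition. We prove the following.

1. A modified Newton method reaches the relative residual $\varepsilon$ with $O(\Gamma\ln(\Gamma/\varepsilon))$ Jacobian matrices and $O(\Gamma\ln^3(\Gamma/\varepsilon))$ function values. The constants are absolute and the inner tolerance is explicit (Theorem 4.2). In the setting of Earle and Hamilton on such domains, the cost becomes polynomial in $\ln(1/\gamma)$ (Corollary 4.2).
2. For fixed points of self-maps and a budget of $m$ function values, with $(C\Gamma\ln(1/\varepsilon))^6\le m\le\varepsilon^{-1/2}$, the least number $J$ of Jacobian matrices satisfies $J+1\asymp\Gamma\ln(1/\varepsilon)/\ln m$. Our method attains this order (Theorem 5.2).
3. For self-maps of balls and fixed $J$, the optimal residual is $m^{-(J+1)}$ up to logarithmic factors (Theorem 5.3). Thus every Jacobian matrix raises the global algebraic rate by exactly one.

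The last two statements concern deterministic algorithms in exact arithmetic, in the worst case over dimensions, norms and domains.

Several ingredients are classical. Computing the Taylor coefficients of a solution path from one factorization is the basis of the asymptotic numerical method [17] and of holomorphic embedding [18]. Shub and Smale [19] analysed high-order series steps for a single polynomial. The holomorphic dependence of fixed points on parameters is treated in [11], and coefficients are extracted from function values as in [20]. Lemmas 4.1 and 4.2 are versions of theorems of Shih [21] and Rogosinski [22]. The lower bound uses the hidden orthogonal directions of [23, 24]. What is new, to our knowledge, is the a priori complexity bound for the whole class and the matching trade-off.

In what follows, $\|\cdot\|$ is an arbitrary complex norm on $\mathbb C^n$ or the norm that it induces. We write $\mathbb N(v,r)$ for the open ball with centre $v$ and radius $r$, and $\mathbb U$ for the open unit disc. The constants in $O(\cdot)$ and $\asymp$ are absolute, and $0<\varepsilon\le1/3$.

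Section 2 describes a step that uses one Jacobian matrix, and Sect. 3 builds the method from it. Global convergence is proved in Sect. 4 and optimality in Sect. 5. Section 6 contains examples, and Sect. 7 concludes.

## 2 The Taylor step with one Jacobian matrix

From now on, $\Omega\subset\mathbb C^n$ is a bounded convex domain.

**Definition 2.1** A *boundary pair* $(x,\ell)$ consists of a point $x\in\partial\Omega$ and a complex-linear functional $\ell$ with $\|\ell\|=1$ such that $\operatorname{Re}\ell(y-x)\le0$ for all $y\in\Omega$.

By convexity, every boundary point belongs to a boundary pair.

**Definition 2.2** Let $K,\delta>0$. A continuous map $H:\overline\Omega\times\mathbb U\to\mathbb C^n$ is *$(K,\delta)$-admissible* if it is holomorphic in $\Omega\times\mathbb U$, satisfies $\|H\|\le K$, and

$$\operatorname{Re}\ell(H(x,z))\ge4\delta\quad\text{for all boundary pairs }(x,\ell)\text{ and all }z\in\mathbb U. \tag{2.1}$$

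In particular, $K\ge4\delta$. Fix an integer $q\ge2$, which controls the length of the step, and put

$$t=1-\frac1q,\qquad p=\Big\lceil 2q\ln\frac{4q^2K}{\delta}\Big\rceil,\qquad z_l=\frac16e^{2\pi il/(3p)}\quad(1\le l\le3p). \tag{2.2}$$

The following algorithm turns an approximate zero of $H(\cdot,0)$ into an approximate zero of $H(\cdot,t)$.

**Algorithm 1** The Taylor step.

1. Given $v\in\Omega$ with $\|H(v,0)\|\le\delta$, set
$$A=\partial_xH(v,0),\qquad G(x,z)=H(x,z)-(1-z/t)H(v,0),\qquad P_0(z)=v.$$
2. For $j=1,\dots,p$:

   2.1 Compute
   $$b_j=\frac1{3p}\sum_{l=1}^{3p}z_l^{-j}\,G(P_{j-1}(z_l),z_l). \tag{2.3}$$

   2.2 Find any $d_j$ such that
   $$\|Ad_j+b_j\|\le\frac{\delta}{4p}. \tag{2.4}$$

   2.3 Set $P_j(z)=P_{j-1}(z)+d_jz^j$.
3. Return $v^+=P_p(t)$.

As in (1.2), all corrections use the same matrix. The step costs one Jacobian matrix, $p$ linear solves and $3p^2+1$ function values.

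**Remark 2.1** Any inner solver may be used for (2.4). Suppose that $A=W+iT$ with real symmetric $W\succ0$ and $T\succeq0$, and put $S=W+T$. The PBS iteration [8] for $Ad=f+ig$, with both parameters equal to one, reads

$$Sy_{l+1}=-2Ww_l+f+g,\qquad Sw_{l+1}=-Ty_{l+1}+g,\qquad d^{(l+1)}=y_{l+1}+(1+i)w_{l+1}.$$

Let $X=S^{-1/2}WS^{-1/2}$, so that $0\preceq X\preceq I$. Each sweep multiplies the error of $S^{1/2}w_l$ by $2(I-X)X$, whose 2-norm is at most $1/2$. The error of $S^{1/2}y_{l+1}$ is $-2X$ times that of $S^{1/2}w_l$. Hence $w_0=0$ gives

$$\|S^{1/2}(d^{(l)}-d)\|_2\le6\cdot2^{-l}\,\|S^{1/2}d\|_2. \tag{2.5}$$

## 3 The modified Newton-Taylor method

We translate the starting point to the origin and impose the following conditions.

**Assumption 3.1** There are known positive constants $r$, $R$ and $B$ with these properties.

(A1) (The domain condition) $\Omega$ is a convex domain with $\mathbb N(0,r)\subset\Omega\subset\mathbb N(0,R)$. We write $\Gamma=R/r$.

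(A2) (The holomorphic condition) $F$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$, and $\|F\|\le B$.

(A3) (The Brouwer boundary condition) $\operatorname{Re}\ell(F(x))\ge0$ for every boundary pair $(x,\ell)$.

The zeros of $F$ may be singular, may fail to be isolated, and may lie on $\partial\Omega$. The method needs no description of $\Omega$ beyond $r$ and $R$.

We follow the solution of $F(x)+\mu x=0$ as $\mu$ decreases to zero. Condition (A3) forces this path to be holomorphic and bounded in a sector of complex values of $\mu$, with an opening of order $1/\Gamma$, however ill-conditioned $F'$ may be. Long Taylor steps are therefore possible. We call the resulting scheme the modified Newton-Taylor (MN-T) method.

**Algorithm 2** The MN-T method for the system (1.1).

1. Given $\varepsilon$ and an integer $q\ge2$, set
$$\beta=\frac1{4\Gamma},\qquad \mu_0=\frac{4B}r,\qquad K=6\Gamma B,\qquad \delta=\frac{\varepsilon B}{16\Gamma q},$$
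and define $t$ and $p$ by (2.2).
2. Put $u_0=0$ and $u_{j+1}=-F(u_j)/\mu_0$ for $0\le j<p$. Set $v_0=u_p$.
3. For $k=0,1,\dots$, while $\mu_k>\varepsilon B/(2R)$:

   3.1 With the principal branch of the power, define
   $$H_k(x,z)=F(x)+\mu_k(1-tz)^\beta x. \tag{3.1}$$

   3.2 Apply Algorithm 1 to $H_k$ and $v_k$, and call the result $v_{k+1}$.

   3.3 Set $\mu_{k+1}=\mu_k(1-t^2)^\beta$.
4. Return the last iterate $v_N$.

All linear systems in outer step $k$ have the matrix $F'(v_k)+\mu_kI$.

## 4 Global convergence of the modified Newton-Taylor method

We need two lemmas. The first produces holomorphic solution paths, and the second keeps their Taylor polynomials inside $\Omega$.

**Lemma 4.1** *Let $G:\overline\Omega\times\mathbb U\to\mathbb C^n$ be continuous, and holomorphic in $\Omega\times\mathbb U$. Suppose that $\operatorname{Re}\ell(G(x,z))>0$ for all boundary pairs and all $z\in\mathbb U$. Then $G(\cdot,z)$ has exactly one zero $x(z)\in\Omega$. The matrix $\partial_xG(x(z),z)$ is nonsingular, and $x:\mathbb U\to\Omega$ is holomorphic.*

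*Proof* Fix $z\in\mathbb U$ and $a\in\Omega$. Every boundary pair satisfies $\operatorname{Re}\ell(x-a)>0$. Therefore $sG(x,z)+(1-s)(x-a)$ does not vanish for $x\in\partial\Omega$ and $0\le s\le1$. It follows that the Brouwer degree of $G(\cdot,z)$ on $\Omega$ is one.

The zero set is a compact analytic subset of $\Omega$, so it is finite [25, Theorem 14.3.1]. The local degree of a holomorphic map at an isolated zero is a positive integer, and it equals one only if the Jacobian matrix is nonsingular [26, Chapter 5, Section 2]. Thus there is exactly one zero, and it is nonsingular. Uniqueness and the implicit function theorem show that it depends holomorphically on $z$. □

**Lemma 4.2** *Let $x:\mathbb U\to\Omega$ be holomorphic, and let $P$ be its Taylor polynomial of degree $j$ at $0$. If $0<s<1$ and $4s^{j+1}\le(1-s)^2$, then $P(z)\in\Omega$ for $|z|\le s$. In particular, $P(z)\in\Omega$ for $|z|\le1/3$ and every $j\ge0$.*

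*Proof* Comparison with the Poisson kernel gives, for $0\le a<1$,

$$k_a(\phi):=1+2\sum_{\nu=1}^ja^\nu\cos\nu\phi\ \ge\ \frac{1-a}{1+a}-\frac{2a^{j+1}}{1-a}.$$

The right side is decreasing in $a$ and is strictly positive at $a=s$. For $z=|z|e^{i\theta}$ with $|z|\le s$, we can therefore choose $\varrho\in(s,1)$ such that $k_{|z|/\varrho}>0$. This kernel has mean one, and

$$P(z)=\frac1{2\pi}\int_0^{2\pi}k_{|z|/\varrho}(\phi)\,x(\varrho e^{i(\theta+\phi)})\,d\phi.$$

So $P(z)$ lies in the convex hull of a compact subset of $\Omega$. For $s=1/3$ the hypothesis holds whenever $j\ge1$, and the case $j=0$ is trivial. □

A forward error analysis of Algorithm 1 would lose a factor of the condition number at each correction. We avoid this loss by showing that every computed polynomial is the exact Taylor polynomial of a perturbed path, which still lies in $\Omega$.

**Theorem 4.1** *Let $H$ be $(K,\delta)$-admissible, and let $v\in\Omega$ satisfy $\|H(v,0)\|\le\delta$. Then $A$ is nonsingular, and Algorithm 1 evaluates $H$ only in $\Omega\times\mathbb U$. Its result satisfies*

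$$v^+\in\Omega,\qquad\|H(v^+,t)\|\le\delta.$$

*Proof* Since $t\ge1/2$, we have $\|G-H\|\le3\delta$. Moreover, $G(v,0)=0$ and $G(\cdot,t)=H(\cdot,t)$. We show by induction on $j=0,\dots,p$ that, as $z\to0$,

$$G(P_j(z),z)=E_j(z)+O(z^{j+1}),\qquad E_j(z)=\sum_{\nu=1}^je_\nu z^\nu,\qquad\|e_\nu\|\le\frac\delta{2p}. \tag{4.1}$$

In this proof, $O(z^k)$ denotes a holomorphic function that vanishes to order at least $k$. For $j=0$, (4.1) holds with $E_0=0$.

Assume (4.1) for some $j\le p$. Then $\|E_j\|\le\delta/2$ on $\mathbb U$, so

$$\|G\|\le2K,\qquad\|G-E_j\|\le2K.$$

By (2.1), every boundary pair satisfies

$$\operatorname{Re}\ell(G(x,z)-E_j(z))\ge4\delta-3\delta-\delta/2>0.$$

Lemma 4.1 gives a holomorphic map $x_j:\mathbb U\to\Omega$ with $G(x_j(z),z)=E_j(z)$. Uniqueness gives $x_j(0)=v$, and so $A$ is nonsingular. Near $z=0$ we have

$$O(z^{j+1})=G(P_j(z),z)-G(x_j(z),z)=(A+O(z))\,(P_j(z)-x_j(z)).$$

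Hence $P_j$ is the Taylor polynomial of degree $j$ of $x_j$. By Lemma 4.2, $P_j(z)\in\Omega$ for $|z|\le1/3$.

Now let $j<p$. The evaluations that define $b_{j+1}$ take place in $\Omega\times\mathbb U$, and Cauchy's estimate gives

$$G(P_j(z),z)=\sum_{\nu\ge0}c_\nu z^\nu,\qquad\|c_\nu\|\le2K3^\nu. \tag{4.2}$$

Since $j+1<3p$, formula (2.3) yields $b_{j+1}=\sum_{k\ge0}c_{j+1+3pk}\,6^{-3pk}$. Therefore

$$\|b_{j+1}-c_{j+1}\|\le2K3^p\sum_{k\ge1}2^{-3pk}\le4K(3/8)^p\le\frac\delta{4p}.$$

The last inequality follows from $16K/\delta\le e^{p/4}$, $p\le2^p$ and $\frac34e^{1/4}<1$. Furthermore,

$$G(P_{j+1}(z),z)=G(P_j(z),z)+Ad_{j+1}z^{j+1}+O(z^{j+2}).$$

Put $e_{j+1}=c_{j+1}+Ad_{j+1}$. By (2.4), its norm is at most $\delta/(2p)$. This completes the induction.

Finally, put $s=1-1/(2q)$. By (2.2) and $K\ge4\delta$,

$$s^{p+1}\le e^{-p/(2q)}\le\frac{\delta}{4q^2K}\le\frac{(1-s)^2}4.$$

Lemma 4.2, applied to $x_p$, shows that $P_p(z)\in\Omega$ for $|z|\le s$. In particular, $v^+\in\Omega$. On this disc the function $G(P_p(z),z)-E_p(z)$ is holomorphic, is bounded by $2K$, and vanishes to order at least $p+1$ at the origin. Since $t\le s^2$, the Schwarz lemma gives

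$$\|H(v^+,t)\|\le\|E_p(t)\|+2K(t/s)^{p+1}\le\frac\delta2+2Ks^{p+1}\le\delta.\qquad□$$

**Theorem 4.2** *Under Assumption 3.1, the MN-T method is well defined for every integer $q\ge2$ and for all inner solutions satisfying (2.4). It evaluates $F$ and $F'$ only in $\Omega$, and it returns $v_N\in\Omega$ with*

$$\|F(v_N)\|\le\varepsilon B.$$

*It uses $N$ Jacobian matrices, $Np$ linear solves and at most $4Np^2$ values of $F$, where*

$$N\le\Big\lceil\frac{12\,\Gamma\ln(8\Gamma/\varepsilon)}{\ln q}\Big\rceil,\qquad p=\Big\lceil2q\ln\frac{384\,\Gamma^2q^3}{\varepsilon}\Big\rceil. \tag{4.3}$$

*For $q=2$, the three counts are $O(\Gamma\ln(\Gamma/\varepsilon))$, $O(\Gamma\ln^2(\Gamma/\varepsilon))$ and $O(\Gamma\ln^3(\Gamma/\varepsilon))$.*

*Proof* On the ball $\|x\|\le r/4$, Cauchy's estimate gives $\|F'(x)\|\le4B/(3r)$. So $-F/\mu_0$ maps this ball into itself with Lipschitz constant at most $1/3$. Consequently

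$$\|H_0(v_0,0)\|=\mu_0\|u_p-u_{p+1}\|\le3^{-p}B\le\delta.$$

Next we check that $H_k$ is $(K,\delta)$-admissible for $k<N$. Let $z\in\mathbb U$ and $\mu=\mu_k(1-tz)^\beta$. Then

$$|\arg\mu|\le\frac{\pi}{8\Gamma},\qquad\frac{\varepsilon B}{2Rq}\le\frac{\mu_k}q\le|\mu|\le2^{1/4}\mu_0.$$

Thus $\|H_k\|\le B+2^{1/4}\cdot4\Gamma B\le K$. For a boundary pair, (A1) gives $\operatorname{Re}\ell(x)\ge r$ and $|\ell(x)|\le R$. Together with (A3), this yields

$$\operatorname{Re}\ell(H_k(x,z))\ge r\operatorname{Re}\mu-R|\operatorname{Im}\mu|\ge r|\mu|\Big(\cos\frac\pi8-\frac\pi8\Big)\ge\frac{r|\mu|}2\ge4\delta.$$

Since $H_k(x,t)=F(x)+\mu_{k+1}x$, Theorem 4.1 and induction show that

$$v_k\in\Omega,\qquad\|F(v_k)+\mu_kv_k\|\le\delta\qquad(0\le k\le N).$$

Hence $\|F(v_N)\|\le\delta+\mu_NR\le\varepsilon B$.

For integers $q\ge2$ we have $1-t^2=(2q-1)/q^2\le q^{-1/3}$, so $\mu_k\le\mu_0q^{-k/(12\Gamma)}$. The loop ends as soon as $\mu_k\le\mu_0\varepsilon/(8\Gamma)$, which proves the bound for $N$. The value of $p$ follows from $K/\delta=96\Gamma^2q/\varepsilon$. The number of function values is at most $p+N(3p^2+1)\le4Np^2$. □

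**Corollary 4.1** *Let $\Omega$ satisfy (A1), and let $\Phi:\overline\Omega\to\overline\Omega$ be continuous and holomorphic in $\Omega$. With the counts of Theorem 4.2, one finds $v\in\Omega$ such that $\|v-\Phi(v)\|\le2\varepsilon R$. For $q=2$, the number of additional arithmetic operations is polynomial in $n$, $\Gamma$ and $\ln(1/\varepsilon)$.*

*Proof* The function $F(x)=x-\Phi(x)$ satisfies (A2) with $B=2R$. It satisfies (A3) because $\Phi(x)\in\overline\Omega$. Once the scalar coefficients of the method are given, an outer step with Gaussian elimination takes $O(n^3+pn^2+p^2n)$ operations. □

**Corollary 4.2** *In addition to Assumption 3.1, suppose that $\operatorname{Re}\ell(F(x))\ge\gamma>0$ for all boundary pairs. This holds for $F(x)=x-\Phi(x)$ if the self-map $\Phi$ stays at distance at least $\gamma$ from $\partial\Omega$. Then $F$ has a unique zero $v_*$, and*

$$\|v-v_*\|\le\frac{2R}\gamma\|F(v)\|\qquad(v\in\Omega). \tag{4.4}$$

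*Thus $\|v-v_*\|\le\varepsilon R$ is reached with $O(\Gamma E)$ Jacobian matrices and $O(\Gamma E^3)$ function values, where $E=\ln(\Gamma B/(\gamma\varepsilon))$.*

*Proof* Existence and uniqueness follow from Lemma 4.1. For (4.4) we may assume that $0<\|F(v)\|<\gamma$. Apply Lemma 4.1 to $F(x)-z\gamma F(v)/\|F(v)\|$. The resulting path satisfies $x(0)=v_*$, $x(\|F(v)\|/\gamma)=v$ and $\|x(z)-v_*\|\le2R$. The Schwarz lemma gives (4.4). Now use Theorem 4.2 with $q=2$ and accuracy $\gamma\varepsilon/(2B)$. □

## 5 The optimal number of Jacobian matrices

We consider the fixed-point problem of Corollary 4.1 with $R=1$ and $r=1/\Gamma$. An *algorithm* is any deterministic procedure that knows the norm and $\Omega$, and adaptively requests at most $m$ values $\Phi(x)$ and at most $J$ full matrices $\Phi'(x)$ at points of $\Omega$. It then returns a point $v\in\overline\Omega$. Its other computations are exact and unrestricted. Define

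$$\varepsilon_\Gamma(J,m)=\sup_{n,\ \|\cdot\|,\ \Omega}\ \ \inf_{\text{algorithms}}\ \ \sup_\Phi\ \|v-\Phi(v)\|.$$

**Theorem 5.1** *For all $\Gamma\ge1$ and all integers $J\ge0$ and $m\ge1$,*

$$\varepsilon_\Gamma(J,m)\ge\frac{(m+1)^{-4(J+1)/(\pi\Gamma)}}{10\,\Gamma m},\qquad\varepsilon_1(J,m)\ge\frac{(m+1)^{-(J+1)}}8. \tag{5.1}$$

*Proof* We construct a chain of hidden vectors. A function value reveals one of them, and a Jacobian matrix reveals at most $m$.

*Step 1: a multiplication on a lens.* Put $\alpha=\frac4\pi\arctan(1/\Gamma)$. Then $\alpha\le1$ and $1/\Gamma\le\alpha\le4/(\pi\Gamma)$. Let

$$D=\Big\{a\in\mathbb U:\ \Big|\arg\frac{1-a}{1+a}\Big|<\frac{\alpha\pi}2\Big\}.$$

This is a convex lens with vertices $\pm1$, and $D=-D$. It contains the disc $|a|<1/\Gamma$, because $|\arg\frac{1-a}{1+a}|\le2\arctan|a|$. The formulas

$$\omega=\frac{1-a}{1+a},\qquad w=\omega^{1/\alpha},\qquad\varphi(a)=\frac{1-w}{1+w}$$

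define a conformal map $\varphi:D\to\mathbb U$. It extends to a homeomorphism of the closures, with $\varphi(0)=0$ and $\varphi(1)=1$. For $a,b\in\overline D$, set

$$a\circ b=\varphi^{-1}(\varphi(a)\varphi(b)),\qquad\lambda(a)=|1-\varphi(a)|^\alpha.$$

The product $a\circ b$ is continuous, is holomorphic in $D\times D$, and vanishes when either factor does. Both of its partial derivatives therefore vanish at $(0,0)$. Since $|1-z_1z_2|\le|1-z_1|+|1-z_2|$ on $\overline{\mathbb U}$,

$$\lambda(a\circ b)\le\big(\lambda(a)^{1/\alpha}+\lambda(b)^{1/\alpha}\big)^\alpha. \tag{5.2}$$

We have $\lambda=|h|$ with $h(a)=2^\alpha\omega(1+w)^{-\alpha}$, and differentiation gives

$$h'(a)=-2^{\alpha-1}(1+\omega)^2(1+w)^{-\alpha-1}.$$

As $\operatorname{Re}w>0$, we have $|1+w|^{\alpha+1}\ge\max\{1,|\omega|\}^{1+1/\alpha}\ge\max\{1,|\omega|\}^2$. Hence $|h'|\le4$. By convexity, $\lambda$ is Lipschitz on $\overline D$ with constant $4$. Also $\lambda(0)=1$ and $\lambda(1)=0$.

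*Step 2: the maps.* Put $Z=(J+1)m$ and $n_0=2(m+J+1)+1$. Write a point as $x=(x_0,\dots,x_Z)$ with $x_\nu\in\mathbb C^{n_0}$. With $u$ ranging over the Euclidean unit sphere of $\mathbb R^{n_0}$, define

$$\|x\|=\max_{\nu,u}|u^Tx_\nu|,\qquad\Omega=\{x:\ u^Tx_\nu\in D\text{ for all }\nu\text{ and }u\}.$$

The domain $\Omega$ satisfies (A1) with $r=1/\Gamma$ and $R=1$. For real unit vectors $u_0,\dots,u_Z$, write $a_\nu=u_\nu^Tx_\nu$ and $\nu'=\max\{0,\nu-m\}$, and set

$$\Phi_0(x)=u_0,\qquad\Phi_\nu(x)=(a_{\nu-1}\circ a_{\nu'})\,u_\nu\quad(1\le\nu\le Z).$$

Since $\overline D$ is convex and symmetric, $\Phi$ maps $\overline\Omega$ into itself. It is continuous there and holomorphic in $\Omega$.

*Step 3: the choice of the vectors.* We fix the vectors during the run of a given algorithm. Suppose that $u_0,\dots,u_{k-1}$ have been fixed, where initially $k=0$. When a point $x$ is queried, we require $u_\nu^Tx_\nu=0$ for every $\nu\ge k$. This places two real linear constraints on each vector that is still free.

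At this point $\Phi_\nu(x)=0$ for $\nu\ge k+1$. So a function value is determined once we fix $u_k$. For $\nu\ge k+m$, both $a_{\nu-1}$ and $a_{\nu'}$ vanish, and the $\nu$th block row of $\Phi'(x)$ is zero. So a Jacobian matrix is determined once we fix $u_k,\dots,u_{k+m-1}$. Every vector is chosen to satisfy all constraints placed on it so far.

At the end of the run, at most $m+Jm=Z$ vectors have been fixed, so $u_Z$ is still free. We impose the same constraints at the output $v$ and fix the remaining vectors. No vector receives more than $2(m+J+1)<n_0$ constraints, so all choices are possible. The resulting map $\Phi$ agrees with every answer given, and $u_Z^Tv_Z=0$.

*Step 4: the residual.* Let $\sigma=\|v-\Phi(v)\|$ and $\lambda_\nu=\lambda(u_\nu^Tv_\nu)$. Step 1 gives $\lambda_Z=1$, $\lambda_0\le4\sigma$ and

$$\lambda_\nu\le\big(\lambda_{\nu-1}^{1/\alpha}+\lambda_{\nu'}^{1/\alpha}\big)^\alpha+4\sigma.$$

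Put $\Lambda_j=\max_{\nu\le jm}\lambda_\nu$. If $\nu=jm+l$ with $1\le l\le m$, then $\nu'\le jm$. Induction on $l$, using Minkowski's inequality with exponent $1/\alpha\ge1$, shows that

$$\lambda_{jm+l}\le(l+1)^\alpha\Lambda_j+4l\sigma\qquad(0\le l\le m).$$

With $Q=(m+1)^\alpha$ we obtain $\Lambda_{j+1}\le Q\Lambda_j+4m\sigma$. Therefore

$$1\le\Lambda_{J+1}\le4\sigma Q^{J+1}\Big(1+\frac m{Q-1}\Big).$$

In general $Q-1\ge\alpha\ln2\ge(\ln2)/\Gamma$, so the right side is at most $10\Gamma m\sigma Q^{J+1}$. For $\Gamma=1$ we have $Q=m+1$, and the right side equals $8\sigma(m+1)^{J+1}$. This proves (5.1). □

**Theorem 5.2** *Let $J_*$ be the least $J$ such that $\varepsilon_\Gamma(J,m)\le\varepsilon$. There is an absolute constant $C$ such that, whenever $(C\Gamma\ln(1/\varepsilon))^6\le m\le\varepsilon^{-1/2}$,*

$$J_*+1\asymp\frac{\Gamma\ln(1/\varepsilon)}{\ln m}.$$

*The MN-T method with $q=\lfloor m^{1/4}\rfloor$ attains this order.*

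*Proof* Write $E=\ln(1/\varepsilon)\ge1$ and take $C\ge10$. Then $10\Gamma m\varepsilon\le m^{7/6}\varepsilon\le\varepsilon^{5/12}$. By Theorem 5.1,

$$J_*+1\ge\frac{5\pi}{48}\,\frac{\Gamma E}{\ln(m+1)}.$$

Conversely, apply Corollary 4.1 with accuracy $\varepsilon/2$ and the stated $q$. We have $\Gamma,q\le1/\varepsilon$ and $E/\ln m\ge2$. So (4.3) gives $N=O(\Gamma E/\ln m)$ and $p=O(m^{1/4}E)$. The number of function values is $O(\Gamma E^3m^{1/2})$, which is at most $m$ when $C$ is large enough. □

For balls, the exponent in (5.1) is exact.

**Theorem 5.3** *There is an absolute constant $C$ such that, for all integers $J\ge0$ and $m\ge2$,*

$$\frac18\,(m+1)^{-(J+1)}\le\varepsilon_1(J,m)\le\Big(\frac{C(J+1)^2\ln m}m\Big)^{J+1}.$$

*Proof* Only the upper bound remains to be proved. We first show that, in exact arithmetic, Algorithm 1 needs only one function value per correction. Starting from $\eta_p=\delta/(2p)$, define backwards

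$$h_j=\frac{\eta_j}{24K3^j},\qquad\eta_{j-1}=\frac{\eta_jh_j^j}{2p}.$$

Then $0<h_j\le1/6$, and $\eta_j$ increases with $j$. Replace (2.3) and (2.4) by

$$b_j=h_j^{-j}G(P_{j-1}(h_j),h_j),\qquad Ad_j=-b_j.$$

Suppose that (4.1) holds at index $j-1$ with $\|e_\nu\|\le\eta_\nu$. The coefficients $c_\nu$ of $G(P_{j-1}(z),z)$ satisfy the bound in (4.2), with $c_0=0$ and $c_\nu=e_\nu$ for $1\le\nu<j$. Hence $e_j=c_j-b_j$ satisfies

$$\|e_j\|\le p\,\eta_{j-1}h_j^{-j}+2K3^j\sum_{k\ge1}(3h_j)^k\le\frac{\eta_j}2+12K3^jh_j=\eta_j.$$

So (4.1) holds at index $j$. The rest of the proof of Theorem 4.1 is unchanged, and the step now uses $p+1$ function values.

For $\Gamma=1$ the domain is the unit ball. Fix $q\ge2$, let $t=1-1/q$ and $\tau_k=1-(1-t^2)^k$, and put

$$H_k(x,z)=x-\big(\tau_k+(1-\tau_k)tz\big)\Phi(x)\qquad(0\le k\le J).$$

Every boundary pair has $\operatorname{Re}\ell(x)=1$, and $1/q\le1-t^2\le2/q$. Therefore

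$$\operatorname{Re}\ell(H_k(x,z))\ge(1-\tau_k)(1-t)\ge q^{-(J+1)}.$$

Thus each $H_k$ is $(2,\delta)$-admissible with $\delta=\frac14q^{-(J+1)}$. Moreover, $H_0(0,0)=0$ and $H_k(x,t)=x-\tau_{k+1}\Phi(x)$.

Perform the $J+1$ corresponding steps, starting from the origin. The first has $A=I$, so only $J$ Jacobian matrices are requested. The output satisfies

$$\|v-\Phi(v)\|\le\delta+1-\tau_{J+1}\le(4/q)^{J+1}.$$

Here $p=\lceil2q\ln(32q^{J+3})\rceil$. The number of function values is therefore at most $C_1(J+1)^2q\ln q$, for an absolute constant $C_1\ge2$.

Choose $q=\lfloor m/(C_1(J+1)^2\ln m)\rfloor$. If $q\ge2$, the budget is respected and the assertion holds with $C=8C_1$. Otherwise the asserted upper bound exceeds one, and the output $v=0$ suffices. □

**Remark 5.1** The variant used in this proof requires extremely high precision. It serves to identify the exact exponent. Theorems 4.2 and 5.2 use Algorithm 1 as stated, with inexact solves.

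## 6 Examples

We verify Assumption 3.1 for three families of systems and take $q=2$ throughout. These are analytical examples; no numerical experiments are reported.

**Example 6.1** (Complex symmetric systems) Use the 2-norm. Let $F$ be holomorphic in $\Omega=\mathbb N(v_*,\rho)$, with $F(v_*)=0$ and $\|F'\|\le L$. Suppose that $F'=W+iT$, where $W$ and $T$ are real, symmetric and positive semi-definite throughout $\Omega$.

Being Lipschitz, $F$ extends continuously to $\overline\Omega$, and we may take $B=L\rho$. For $x\in\partial\Omega$ and $y=x-v_*$,

$$\operatorname{Re}\,y^*F(x)=\int_0^1y^*W(v_*+sy)\,y\,ds\ge0,$$

which is (A3). If the starting point is within distance $\rho_0<\rho$ of $v_*$, then (A1) holds with $r=\rho-\rho_0$ and $R=\rho+\rho_0$. So the MN-T method succeeds from every point of the ball, with $\Gamma=(\rho+\rho_0)/(\rho-\rho_0)$.

In each outer step $\mu_k\ge\varepsilon L/4$. The matrices $A$ and $S$ of Remark 2.1, with $W$ replaced by $W+\mu_kI$, therefore have condition numbers $O(1/\varepsilon)$. Since $\|b_j\|\le2K6^p$, estimate (2.5) shows that $O(p)$ PBS sweeps achieve (2.4).

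In total, $\|F(v)\|\le\varepsilon L\rho$ is reached with $O(\Gamma\ln(\Gamma/\varepsilon))$ real Cholesky factorizations and $O(\Gamma\ln^3(\Gamma/\varepsilon))$ real solves. In contrast to [7, Theorem 4.1], the admissible starting region involves neither $\|F'(v_*)^{-1}\|$ nor a Hölder constant. Functions with a branch point at the solution, such as [7, Example 5.1], are not covered.

**Example 6.2** (The nonlinear Helmholtz equation) The system in [7, Example 5.2] is

$$F(v)=-\Delta_hv+(\kappa_1+i\kappa_2)v+(e^{v_1},\dots,e^{v_n})^T,$$

where $\Delta_h$ is the five-point Dirichlet Laplacian. Use the maximum norm, and let $\Omega$ be the unit polydisc. The functionals of the boundary pairs at $x$ are the convex combinations of the maps $y\mapsto\bar x_jy_j$ with $|x_j|=1$. For these indices, diagonal dominance gives

$$\operatorname{Re}(\bar x_jF_j(x))\ge\kappa_1-e.$$

So Assumption 3.1 holds for $\kappa_1\ge e$ and every real $\kappa_2$, with $B=8h^{-2}+|\kappa_1+i\kappa_2|+e$. Here $\Gamma=1$ on every grid.

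**Example 6.3** (The matrix Dyson equation) Let $A_0$ be Hermitian, and let $\mathcal S$ be a linear map on matrices that preserves positive semi-definiteness. We seek the solution $M_*$ of

$$-M^{-1}=\xi I-A_0+\mathcal S(M),\qquad\operatorname{Im}M:=\frac{M-M^*}{2i}\succ0, \tag{6.1}$$

where $\eta=\operatorname{Im}\xi>0$. Use the spectral norm, and assume after scaling that $\|A_0\|,\|\mathcal S\|,|\xi|\le1$. This equation determines limiting spectra of block random matrices. Its unique solution is usually computed by the Earle–Hamilton iteration [27, 28], whose contraction bound leads to a number of steps growing like a power of $1/\eta$.

For $\|X\|\le1$, define

$$\begin{aligned}
C_X&=(1+\eta/2)I+(1-\eta/2)X, & M(X)&=i(I-X)C_X^{-1},\\
\Psi(X)&=(\xi-i\eta/2)I-A_0+\mathcal S(M(X)),\qquad & \Phi(X)&=(\Psi(X)-iI)(\Psi(X)+iI)^{-1}.
\end{aligned}$$

We have $\|C_X^{-1}\|\le1/\eta$. For $\|X\|<1$,

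$$-M(X)^{-1}=i(I+X)(I-X)^{-1}+\tfrac{i\eta}2I,$$

so $\operatorname{Im}M(X)\succ0$. It follows that $\operatorname{Im}\Psi\succeq\frac\eta2I$ and $\|\Psi+iI\|\le5/\eta$ on the closed ball. The identity

$$I-\Phi^*\Phi=4(\Psi+iI)^{-*}(\operatorname{Im}\Psi)(\Psi+iI)^{-1}$$

then gives $\|\Phi\|\le1-\eta^3/25$.

At the fixed point $X_*$ we have $\Psi(X_*)=i(I+X_*)(I-X_*)^{-1}$, so $M(X_*)$ solves (6.1). Also $M(X)-M(Y)=2iC_X^{-1}(Y-X)C_Y^{-1}$. By (4.4),

$$\|M(X)-M_*\|\le100\,\eta^{-5}\|X-\Phi(X)\|.$$

Since $\Gamma=1$, the MN-T method computes $M_*$ to accuracy $\varepsilon$ with $O(\ln\frac1{\eta\varepsilon})$ Jacobian matrices and $O(\ln^3\frac1{\eta\varepsilon})$ function values. The bound is uniform in the matrix size and in $\operatorname{Re}\xi$, including at spectral edges and other singular points.

## 7 Conclusions

For holomorphic systems on bounded convex domains, the boundary condition that guarantees a solution also makes it efficiently computable. The MN-T method needs a number of evaluations that is polylogarithmic in the accuracy, nearly linear in $\Gamma$, and independent of the dimension and the conditioning. For the fixed-point problem, its number of Jacobian matrices has the optimal order in the range of Theorem 5.2.

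Some questions remain. The lower bounds use a specially chosen norm and a dimension that grows with the budget. They do not cover randomized algorithms or the complex symmetric subclass of Example 6.1, where fewer Jacobian matrices may suffice. We have not optimized the constants, and we do not know whether the third power of the logarithm in Theorem 4.2 can be lowered without a large increase in working precision.

## References

1. Shamanskii, V.E.: A modification of Newton's method. Ukrainian Math. J. **19**, 118–122 (1967)
2. Darvishi, M.T., Barati, A.: A third-order Newton-type method to solve systems of nonlinear equations. Appl. Math. Comput. **187**, 630–635 (2007)
3. Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM J. Numer. Anal. **19**, 400–408 (1982)
4. Bai, Z.-Z., Guo, X.-P.: On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices. J. Comput. Math. **28**, 235–260 (2010)
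5. Li, Y., Guo, X.-P.: Semilocal convergence analysis for MMN-HSS methods under Hölder conditions. East Asian J. Appl. Math. **7**, 396–416 (2017)
6. Yu, X., Wu, Q.: Modified Newton-NDSS method for solving nonlinear system with complex symmetric Jacobian matrices. Int. J. Numer. Anal. Model. **21**, 295–314 (2024)
7. Zhang, Y., Wu, Q., Xiao, Y., Xie, Z.: Modified Newton-PBS method for solving a class of complex symmetric nonlinear systems. Numer. Algor. **96**, 333–368 (2024)
8. Huang, Z.-G.: Efficient block splitting iteration methods for solving a class of complex symmetric linear systems. J. Comput. Appl. Math. **395** (2021)
9. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)
10. Earle, C.J., Hamilton, R.S.: A fixed point theorem for holomorphic mappings. Proc. Sympos. Pure Math. **16**, 61–65 (1970)
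11. Reich, S., Shoikhet, D.: Nonlinear Semigroups, Fixed Points, and Geometry of Domains in Banach Spaces. Imperial College Press, London (2005)
12. Marteau-Ferey, U., Bach, F., Rudi, A.: Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771 (2019)
13. Doikov, N.: Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742 (2023)
14. Etessami, K., Stewart, A., Yannakakis, M.: A polynomial time algorithm for computing extinction probabilities of multitype branching processes. SIAM J. Comput. **46**, 1515–1553 (2017)
15. Zhang, X., Chen, L., Pan, L., Liu, C., Yang, J., Zhang, J.: Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557 (2026)
16. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
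17. Cochelin, B.: A path-following technique via an asymptotic-numerical method. Comput. Struct. **53**, 1181–1192 (1994)
18. Trias, A.: The holomorphic embedding load flow method. In: IEEE Power and Energy Society General Meeting (2012)
19. Shub, M., Smale, S.: Computational complexity: on the geometry of polynomials and a theory of cost, I. Ann. Sci. École Norm. Sup. **18**, 107–142 (1985)
20. Lyness, J.N., Moler, C.B.: Numerical differentiation of analytic functions. SIAM J. Numer. Anal. **4**, 202–210 (1967)
21. Shih, M.-H.: Bolzano's theorem in several complex variables. Proc. Amer. Math. Soc. **79**, 32–34 (1980)
22. Rogosinski, W.: Über Bildschranken bei Potenzreihen und ihren Abschnitten. Math. Z. **17**, 260–276 (1923)
23. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
24. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
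25. Rudin, W.: Function Theory in the Unit Ball of $\mathbb C^n$. Springer, New York (1980)
26. Griffiths, P., Harris, J.: Principles of Algebraic Geometry. Wiley, New York (1978)
27. Helton, J.W., Rashidi Far, R., Speicher, R.: Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. Int. Math. Res. Not. **2007**, rnm086 (2007)
28. Hoffmann, J., Mai, T., Speicher, R.: Computing the noncommutative inner rank by means of operator-valued free probability theory. arXiv:2308.03667 (2023)
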